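# Phantom Factors: RIPPLE Can Select Every Available Factor When Only One Exists

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-dimensioning factor models are fitted with too many factors and trusted to discard the surplus. RIPPLE, a variational negative binomial factor model for single-cell counts, provably loses no strong factor, but whether surplus factors can survive was left open. We show that all of them can. We construct correctly specified data with one pervasive factor and a gene covariate marking $K$ highly expressed, independent genes of variance-to-mean ratio $F$. Here $K$ is at most the ceiling $L$, there are $n$ cells and $p$ genes with $\log n\ll p\ll n/\log n$, and the graph penalty is either off or uses the default graph on at least $K+2$ principal components. If the marked genes' mean is a large enough constant, then with probability tending to one the global maximizer treats them as nearly Poisson and moves their overdispersion into the factors. At least $K$ factors then have signal-to-noise ratio at least $F-1-\varepsilon$. For $F>2$ and $K=L$, every factor is selected. Under RIPPLE's assumptions, therefore, the selected dimension has no general upper bound below the ceiling, and no fixed threshold supplies one.

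## 1 Introduction

A single-cell embedding is often read one coordinate at a time, with each coordinate taken as evidence of a gene program. A method that chooses its own dimension can mislead such a reader in two ways: by dropping a real program, or by reporting one that does not exist. RIPPLE (Anonymous, 2026) fits $L$ negative binomial (NB) factors by mean-field variational Bayes and keeps those whose signal-to-noise ratio (SNR) exceeds one. Its Theorem 2 rules out the first error for strong factors. The second error is left open, although a Gaussian surrogate in its Remark 10 suggests that factors fitted to noise collapse.

Earlier work does not settle the question. *Consistency results* avoid feature-specific fitted noise levels. Nakajima et al. (2012) give conditions for exact dimension recovery by variational PCA with one common noise variance. Chen & Li (2022) prove consistency of an information criterion for generalized factor models with a known or plugged-in dispersion. *Failure results* for variational inference trace the error to the approximation. Ghorbani et al. (2019) show that naive mean field can report topics about which the data carry no information, and that a more accurate free energy removes the instability. In linear regression, Harvey et al. (2026) show that variational updates bias an estimated SNR downward with a diagonal covariance and upward with a low-rank one.

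Our mechanism is closer to the classical *incidental-parameter problem*. Maximizing over one parameter per observation distorts variance estimates (Neyman & Scott, 1948), and can make the Gaussian factor likelihood unbounded as a noise variance vanishes (Anderson & Rubin, 1956). The term responsible is the one removed by the adjustment of Cox & Reid (1987), which is used for NB dispersions in differential expression (McCarthy et al., 2012). RIPPLE has such parameters, as do other bilinear count models (Miller & Carter, 2020): each cell has its own point-estimated coefficients on the gene covariates.

We show that these coefficients can determine the selected dimension. When a covariate marks a small gene set, maximizing over its coefficient rewards the fit for making those genes Poisson. The fit collects the reward and explains the leftover variance with $K-1$ **phantom factors**. The example satisfies all of RIPPLE's assumptions, has many more cells than genes, and admits its default prior and graph settings. To our knowledge, it is the first proof of over-selection by the global maximizer of a correctly specified variational count factor model. The proof rests on an exact inequality for the NB profile likelihood (Proposition 1), which bounds the objective over all configurations at once.

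### 1.1 Notation

A hat marks a fitted quantity and a superscript zero marks the truth. The law $\mathrm{NB}(v,\theta)$ has mean $v$ and variance-to-mean ratio, or *Fano factor*, $1+v/\theta$. We write $g_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, $|y|$ for the total of a count vector, and $[t]_R$ for $t$ clipped to $[-R,R]$. Finally, $\varpi(N)=N^Ne^{-N}/N!$, with $\varpi(0)=1$.

## 2 The estimator and the example

RIPPLE models the counts as $Y_{ij}\sim\mathrm{NB}(e^{\eta_{ij}},e^{\xi_j})$. With an intercept as the only cell covariate and no offset,
$$\eta_{ij}=\beta_j+\gamma_{i\cdot}^\top V_{j\cdot}+W_{i\cdot}^\top\alpha_{\cdot j},\qquad W_{i\cdot}\in\mathbb R^L .$$
The priors are $W_{i\cdot}\sim\pi:=\mathcal N(0,I_L)$, $\alpha_{\ell j}\sim\mathcal N(0,\lambda_\ell^2)$ with half-Cauchy $\lambda_\ell$, $\beta_j\sim\mathcal N(0,\sigma_\beta^2)$ and $\xi_j\sim\mathcal N(\mu_\xi,\sigma_\xi^2)$. The location $\mu_\xi$ may depend on the data within a fixed bounded interval.

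**Variational inference.** The entries of $W,\alpha,\beta,\xi$ receive independent Gaussian laws $\mathcal N(m_\bullet,s_\bullet^2)$, while $\gamma$ and $\lambda$ are point estimates. Write $q_i$ for the law of $W_{i\cdot}$. The estimator $\widehat\phi$ is any measurable maximizer of
$$\mathcal L(\phi)=\sum_{i,j}\mathbb E_q\log\mathrm{NB}(Y_{ij}\mid e^{\eta_{ij}},e^{\xi_j})-\sum_i\mathrm{KL}(q_i\|\pi)-\mathrm{KL}_{\alpha,\beta,\xi}-\sum_\ell\log(1+\lambda_\ell^2)-\lambda_g\|(I-A)m_W\|_F^2 .\tag{1}$$
The matrix $A$ averages over each cell's neighbors. In the *default graph*, these are its $k_{\rm nn}$ nearest cells in the top $n_{\rm pca}$ principal components of $\log(1+Y)$.

The maximum is taken over the feasible set $\Phi$ of Anonymous (2026, §E.1). This set places fixed boxes on the means, on $\gamma$ and on the mean predictor. It allows $\lambda_\ell=1$, every score variance in $(0,1]$, and arbitrarily small variances elsewhere.

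**Selection.** Let $\widehat W$ and $\widehat\alpha$ be the fitted means. Let $\widehat V_\ell$ be the variance of $\widehat W_{\cdot\ell}$ across cells, and let $S_\ell=\frac1n\sum_i\widehat s^{\,2}_{W_{i\ell}}$. The selected set is $\widehat{\mathcal S}=\{\ell:\mathrm{SNR}_\ell>1\}$, where $\mathrm{SNR}_\ell=\widehat V_\ell/S_\ell$, and $L_{\rm active}=|\widehat{\mathcal S}|$.

**The example.** Fix $K\ge2$ and $F>1$. Given a large constant $\mu$, put
$$a=\mu^{-1/2},\qquad\nu=\mu^{-1},\qquad R=\log\mu .$$
Split $p=K+2p_0$ genes into a marked set $J$ of size $K$ and background sets $J_+,J_-$ of size $p_0$. Draw scores $W_i^0$ independently from $\pi_R$, the standard normal density conditioned on $[-R,R]$. Given the scores, draw independent counts
$$Y_{ij}\sim\mathrm{NB}\Big(\mu,\frac{\mu}{F-1}\Big)\ \ (j\in J),\qquad Y_{ij}\sim\mathrm{NB}\big(\nu(1\pm\tanh(aW_i^0)),\,1\big)\ \ (j\in J_\pm).\tag{2}$$
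The marked genes have Fano factor $F$. They are independent of each other and of everything else. The gene design is $V=[\mathbf 1_p,\mathbf 1_J]$. This is also the span of the population versions of RIPPLE's default gene covariates, since the zero fraction and the mean count each take one value on $J$ and another off $J$.

**The example is correctly specified.** Since $1\pm\tanh t=e^{\pm t}/\cosh t$, Eq. (2) is a RIPPLE model with the single loading row $\alpha^0=a(\mathbf 1_{J_+}-\mathbf 1_{J_-})^\top$. The term $-\log\cosh(aW_i^0)$ is the cell's intercept on the background genes. The row $\alpha^0$ is orthogonal to $V$, so the design-residual rank is $L^0=1$. The factor's strength is $2p_0a^2\sum_i(W_i^0-\overline{W^0})^2\asymp np$ with probability tending to one.

Call $\Phi$ *wide* if its boxes on the means, on $\gamma$ and on the predictor all contain $[-2KR,2KR]$. For large $\mu$, the truth is interior to every wide $\Phi$. Under Condition 1 below, Assumptions 1–6 of Anonymous (2026) then hold, including the pervasive form $5^+$.

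## 3 Theoretical limits

The source of the phantom factors is a property of the likelihood alone.

**Proposition 1 (profiling favors the Poisson model).** *For $\eta\in\mathbb R^d$ and $\theta\in(0,\infty)^d$, let $\Lambda(y)=\sup_{\gamma\in\mathbb R}\prod_j\mathrm{NB}(y_j\mid e^{\eta_j+\gamma},\theta_j)$. For every integer $N\ge0$,*
$$\sum_{|y|=N}\Lambda(y)\le\varpi(N).$$
*Equality holds when the NB laws are replaced by Poisson laws.*

The left side is a Shtarkov sum (Shtarkov, 1987) restricted to one value of the total. A profile likelihood is not normalized, and the proposition says that its mass is largest without overdispersion. At large counts with Fano factor $F$, the mass is smaller by a factor of about $\sqrt F$; see Eq. (7). The fit can recover this loss by generating the same variance with factors, because scores are integrated against a proper prior. The next two theorems show that the maximizer does so.

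**Condition 1 (regime).** The quantities $2\le K\le L$, $F>1$ and all hyperparameters are fixed. Either $\lambda_g=0$, or $\lambda_g>0$ and $A$ is the default graph with $n_{\rm pca}\ge K+2$. The dimensions grow with $\log n=o(p)$ and $p\log n=o(n)$.

We say that a statement holds *for large $\mu$* if there is a $\mu_0$ such that, for every fixed $\mu\ge\mu_0$ and every fixed wide $\Phi$, its probability tends to one under Eq. (2) and Condition 1. Let the columns of $U\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of the contrasts $\mathbf 1_K^\perp$.

**Theorem 1 (overdispersion moves into the factors).** *Under Condition 1, fix $\varepsilon>0$. For large $\mu$,*
$$\max_{j\in J}\ \mu e^{-\widehat m_{\xi_j}}\le\varepsilon\qquad\text{and}\qquad\big\|\mu\,U^\top\widehat\alpha_{\cdot J}^\top\widehat\alpha_{\cdot J}U-(F-1)I_{K-1}\big\|_{\rm op}\le\varepsilon .$$

At the truth the roles are reversed: $\mu e^{-\xi_j^0}=F-1$ and $\alpha^0_{\cdot J}=0$.

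**Theorem 2 (the phantom factors are selected).** *Under Condition 1, fix $\varepsilon>0$. For large $\mu$:*

*(a) at least $K$ columns have $\mathrm{SNR}_\ell\ge F-1-\varepsilon$;*

*(b) if $F>2$, then $L_{\rm active}\ge K$, so that $K=L$ gives $L_{\rm active}=L$ although $L^0=1$;*

*(c) if $F>2$, the share of the selected embedding's variance explained by the true score satisfies*
$$\frac{\sum_{\ell\in\widehat{\mathcal S}}\widehat V_\ell\,\mathrm{corr}^2(\widehat W_{\cdot\ell},W^0)}{\sum_{\ell\in\widehat{\mathcal S}}\widehat V_\ell}\le\frac1{1+(K-1)(1-1/F)}+\varepsilon .$$

Random scores are only a convenience. By Fubini's theorem, the same conclusions hold along some deterministic sequence of pervasive score vectors.

Each part limits a possible improvement of RIPPLE's guarantees. By (b), the known range $L^0\le L_{\rm active}\le L$ cannot be narrowed from above under the stated assumptions. By (a), replacing the unit threshold with any constant $T$ does not help, since one may take $F>T+1$. By (c), the guarantee that surplus rank carries a vanishing share of the fitted *signal* does not extend to the *embedding*. For instance, take the defaults $L=20$, $\lambda_g=100$, $k_{\rm nn}=5$ and $n_{\rm pca}=50$, with $K=20$ and $F=10$. For large $\mu$ all twenty factors are selected, and the true score explains less than 6% of their variance.

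## 4 Discussion

A selected factor with a high SNR need not reflect any dependence among the genes it loads on. The neighborhood regularizer does not prevent this. Overdispersed genes enter the leading principal components, so the phantom scores can be made smooth on the graph (Lemma 3).

The rank itself remains easy to estimate in the example. By (R1) below and Weyl's inequality, the design-residual fitted signal has one squared singular value of order $np$, and the others are $O_P(n\log n)$. Thresholding them at $n\sqrt{p\log n}$ returns $L^0$.

Two questions remain. (i) *Repairing the objective*: integrating out $\gamma$, or applying a Cox–Reid adjustment, targets the reward identified here, but we have not proved that either gives exact selection. (ii) *Locating the boundary*: our design gives finitely many genes leverage bounded away from zero, and we do not know the weakest condition on $V$ that excludes phantom factors.

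## A Theory

We first bound the objective from above by a benchmark (§A.3). We then build a configuration that nearly attains the benchmark (§A.4). The maximizer must do at least as well, which determines its behavior on the marked genes (§A.5).

### A.1 Setting

Condition 1 is in force. The symbols $o_P$ and $O_P$ refer to $n\to\infty$ with $\mu$ and $\Phi$ fixed. We write $\Delta\le o_*(1)$ if, for every $\varepsilon>0$, the inequality $\Delta\le\varepsilon$ holds for large $\mu$ in the sense of Section 3. We write $\Delta=o_*(1)$ if this holds for $|\Delta|$.

For one cell, let $N$, $N_+$ and $N_-$ be the totals over $J$, $J_+$ and $J_-$, and let $N_c=N_++N_-$. Put
$$x=\frac{y_J-\mu\mathbf 1}{\sqrt\mu},\qquad z=U^\top x,\qquad\nu_\pm=\nu(1\pm\tanh(aW^0)),\qquad u_\pm=\frac{N_\pm-p_0\nu_\pm}{\sqrt{p_0\nu}},\qquad s=\frac1{a\sqrt{2p_0\nu}} .$$
At a bounded Fano factor, every NB cumulant is at most a constant times the mean. Hence every moment of $x$ and $u_\pm$ is bounded uniformly in large $\mu$ once $p_0\nu\ge1$. Also $x\Rightarrow\mathcal N(0,FI_K)$ as $\mu\to\infty$.

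We import two facts about the maximizer from Anonymous (2026), applied conditionally on $W^0$. They hold under that paper's Assumptions 1–4, with constants free of $n$, $p$ and $W^0$. Here $P_{\mathbf 1}^\perp$ and $P_V^\perp$ project off $\mathbf 1_n$ and the columns of $V$.

- **(R1)** (its Theorem 1(a)). With probability at least $1-C/(np)$,
$$\|P_{\mathbf 1}^\perp(\widehat W\widehat\alpha-W^0\alpha^0)P_V^\perp\|_F^2\le C\big[(n+p)\log(np)+\lambda_gn\big].$$
- **(R2)** (its Lemma 5). For some $c_\star>0$ and all $i,\ell$, we have $\widehat s^{\,2}_{W_{i\ell}}\le(1+c_\star\|\widehat\alpha_{\ell\cdot}\|^2)^{-1}$.

### A.2 Preliminary lemmas

Write $\ell_\theta(y;\eta)=\log\mathrm{NB}(y\mid e^\eta,\theta)$ and $\sigma=e^\eta/(e^\eta+\theta)$. Then
$$\partial_\eta\ell_\theta=y-(y+\theta)\sigma,\qquad-\partial_\eta^2\ell_\theta=(y+\theta)\sigma(1-\sigma).$$
The logarithm of the curvature has derivative $1-2\sigma$, so it is 1-Lipschitz. This is the self-concordance property used by Bach (2010).

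*Proof of Proposition 1.* Both sides equal one at $N=0$. Let $|y|=N\ge1$ and $f(\gamma)=\sum_j\ell_{\theta_j}(y_j;\eta_j+\gamma)$. Then $f'=N-T$, where $T=\sum_j(y_j+\theta_j)\sigma_j$ increases from $0$ to $N+\sum_j\theta_j$ and satisfies $T'\le T$. The maximizer $\gamma_*$ has $T(\gamma_*)=N$. Hence $T(\gamma_*+t)\le Ne^t$ for $t\ge0$, and the reverse inequality holds for $t\le0$. Integrating,
$$f(\gamma_*+t)\ge f(\gamma_*)+N(1+t-e^t)\qquad(t\in\mathbb R).$$
Since $\int e^{N(1+t-e^t)}dt=1/(N\varpi(N))$, we obtain $\Lambda(y)\le N\varpi(N)\int e^{f(\gamma)}d\gamma$.

The sum of $e^{f(\gamma)}$ over $|y|=N$ is the probability that the total equals $N$. By the gamma mixture representation, this is $\mathbb E\,\mathrm{Poi}(N\mid e^\gamma G)$ for a positive random variable $G$ whose law is free of $\gamma$. Its integral over $\gamma$ is $1/N$, which proves the bound.

For Poisson laws, $\Lambda(y)$ is $\varpi(N)$ times a multinomial probability (Baker, 1994), which gives equality. ∎

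**Lemma 1 (negative binomial estimates).**

*(i) With $\theta=e^\xi$, both $|\partial_\eta\ell_\theta|$ and $|\partial_\xi\ell_\theta|$ are at most $y+e^\eta$.*

*(ii) For $v>0$ and $\delta\in\mathbb R$,*
$$\ell_\theta(y;\log v+\delta)-\ell_\theta(y;\log v)\ge\frac{(y-v)\delta}{1+v/\theta}-\frac v2\Big(1+\frac y\theta\Big)\delta^2e^{|\delta|}.$$

*(iii) Let $x=(y-\mu)/\sqrt\mu$ and $\psi=1+\mu/\theta$. As $\mu\to\infty$,*
$$\sqrt\mu\,\mathrm{NB}(y\mid\mu e^{f/\sqrt\mu},\theta)-g_\psi(x-f)\to0,$$
*uniformly over bounded $x$, all $f\in\mathbb R$ and all $\theta>0$.*

*(iv) If $\mu\ge1$ and $\theta\ge c\mu$, then $|\log(\sqrt\mu\,\mathrm{NB}(y\mid\mu,\theta))|\le C_c(1+x^2)$ for all $y$.*

*Proof.* (i) The first bound follows from $\theta\sigma\le e^\eta$. For the second,
$$\partial_\xi\ell_\theta=\sum_{t=0}^{y-1}\frac\theta{\theta+t}-\theta\log(1+e^\eta/\theta)+\frac{\theta(e^\eta-y)}{e^\eta+\theta},$$
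and the three terms lie in $[0,y]$, $[-e^\eta,0]$ and $[-y,e^\eta]$.

(ii) The curvature at $\log v$ is at most $v(1+y/\theta)$. Apply Taylor's formula and the Lipschitz property.

(iii) For $y\ge1$, Stirling's formula gives
$$\mathrm{NB}(y\mid e^\eta,\theta)=\frac{e^{-\varsigma-D}}{\sqrt{2\pi y(1+y/\theta)}},\qquad0\le\varsigma\le\frac1{12y}+\frac1{12\theta},\tag{3}$$
where $D=\ell_\theta(y;\log y)-\ell_\theta(y;\eta)\ge0$. The curvature at $\log y$ is $y/(1+y/\theta)$. With $\delta=|\eta-\log y|$, the Lipschitz property therefore yields
$$e^{-\delta}-1+\delta\ \le\ \frac{1+y/\theta}{y}\,D\ \le\ e^\delta-1-\delta .$$
It suffices to argue along subsequences. If $\psi\to\infty$, both terms in (iii) vanish. If $\psi$ is bounded, then $\varsigma\to0$ and $\sqrt\mu\,\delta=|x-f|+o(1)$. For bounded $f$ this gives $D=(x-f)^2/(2\psi)+o(1)$, as required. For $|f|\to\infty$ it gives $D\to\infty$, and again both terms vanish.

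(iv) For $y=0$, the probability lies in $[e^{-\mu},1]$ and $x^2=\mu$. For $y\ge1$, use Eq. (3) with
$$0\le D=\int_\mu^y\frac{y-v}{v(1+v/\theta)}\,dv\le y\log\frac y\mu-y+\mu\le x^2 .$$
The prefactor is controlled by $y/\mu\le1+|x|$, and by $\log\mu\le4x^2$ when $y\le\mu/2$. ∎

### A.3 An upper bound on the objective

Let $\rho_J$ be the true law of $N$, namely $\mathrm{NB}(K\mu,K\mu/(F-1))$. Let $\rho_c$ be the Poisson law with mean $2p_0\nu$. Define
$$\rho(t\mid y)=\frac1{s\cosh^2(at)}\;g_1\Big(\frac{N_+-N_--2p_0\nu\tanh(at)}{\sqrt{2p_0\nu}}\Big).$$
A change of variables shows that $\int\rho(t\mid y)\,dt\le1$. With $P$ the true likelihood, the *benchmark* for cell $i$ is
$$\mathcal B_i=\log P(Y_{i\cdot}\mid W_i^0)+\log\frac{\pi_R(W_i^0)}{\rho(W_i^0\mid Y_{i\cdot})}+\log\frac{\varpi(N_c)}{\rho_c(N_c)}+\log\frac{\varpi(N)}{\rho_J(N)} .$$

Collect the gene-level parameters as $\vartheta=(m_\alpha,m_\beta,m_\xi,s_\xi)$, and let $q_\vartheta$ be the associated law of $\xi$. For $I\in\{J,J^c\}$ put
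$$\Lambda_I(y;w,\xi)=\sup_{\gamma\in\mathbb R}\prod_{j\in I}\mathrm{NB}\big(y_j\mid e^{m_{\beta_j}+w^\top m_{\alpha_{\cdot j}}+\gamma},e^{\xi_j}\big).$$
A *test of level $\tau$* is a deterministic family $T_\vartheta(y_J,w,\xi)$, bounded in absolute value by a multiple of $1+\|w\|^2$, such that
$$\mathbb E_{(w,\xi)\sim\pi\otimes q_\vartheta}\sum_{|y_J|=N}\Lambda_J\,e^{T_\vartheta}\le e^\tau\varpi(N)\qquad\text{for all }\vartheta\text{ and }N.\tag{4}$$

Fix an $(np)^{-2}$-net $\Theta$ of the box containing $\vartheta$, in the maximum norm, with $\log|\Theta|=O(p\log n)$. Round the fitted $\vartheta$ to $\Theta$. We write $\langle\cdot\rangle$ for the average at this rounded value when $i$ is a uniformly chosen cell, $(W^0,y)=(W_i^0,Y_{i\cdot})$, and $(w,\xi)\sim\widehat q_i\otimes q_\vartheta$.

**Lemma 2 (upper bound with a test).** *For every test of level $\tau$,*
$$\frac1n\Big[\mathcal L(\widehat\phi)-\sum_i\mathcal B_i\Big]+\langle T\rangle\le\tau+o_P(1).$$

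*Proof.* We use the change-of-measure argument familiar from PAC-Bayes theory (Catoni, 2007).

Drop the last three terms of Eq. (1), each of which subtracts a nonnegative quantity. By concavity, replacing $\alpha$ and $\beta$ by their means can only increase the expected log-likelihood. By Lemma 1(i) and the boxes, rounding $\vartheta$ then changes it by at most $C(np)^{-2}\sum_{i,j}(1+Y_{ij})=o_P(1)$. The term $\gamma_{i\cdot}^\top V_{j\cdot}$ is constant on $J$ and on $J^c$. Hence
$$\mathcal L(\widehat\phi)+n\langle T\rangle\le\sum_i\Big\{\mathbb E_{\widehat q_i\otimes q_\vartheta}\big[\log(\Lambda_J\Lambda_{J^c})+T_\vartheta\big]-\mathrm{KL}(\widehat q_i\|\pi)\Big\}+o_P(1).$$
By Jensen's inequality, the $i$th summand is at most $\log Q_\vartheta(Y_{i\cdot})$, where $Q_\vartheta(y)=\mathbb E_{\pi\otimes q_\vartheta}[\Lambda_J\Lambda_{J^c}e^{T_\vartheta}]$.

Now fix $\vartheta\in\Theta$. Taking the expectation over $(W_i^0,Y_{i\cdot})$ cancels $\pi_RP$, so
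$$\mathbb E\big[Q_\vartheta(Y_{i\cdot})e^{-\mathcal B_i}\big]\le\sum_yQ_\vartheta(y)\,\frac{\rho_c(N_c)\rho_J(N)}{\varpi(N_c)\varpi(N)}\le e^\tau .$$
For the last step, sum over $y_{J^c}$ using Proposition 1, and then over $y_J$ using Eq. (4).

The cells are independent. Markov's inequality and a union bound show that, with probability at least $1-1/n$,
$$\sum_i\big[\log Q_\vartheta(Y_{i\cdot})-\mathcal B_i\big]\le n\tau+\log(n|\Theta|)\qquad\text{for all }\vartheta\in\Theta .$$
Finally, $\log(n|\Theta|)=o(n)$. ∎

### A.4 A configuration that attains the bound

Let $Z$ be the column-centered matrix $\log(1+Y)$, and let $\widehat\Sigma=Z^\top Z/n$. Let $\Pi$ project onto the top $n_{\rm pca}$ eigenvectors of $\widehat\Sigma$. The default graph uses the distance $\|\Pi(Z_{i\cdot}-Z_{i'\cdot})\|$.

**Lemma 3 (the graph resolves the marked genes).** *Let $n_{\rm pca}\ge K+2$ and let $\mu$ be large and fixed. For every $\delta>0$:*

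*(a) $\|Z(I-\Pi)e_j\|^2=o_P(n)$ for $j\in J$;*

*(b) $|W_i^0-W_{i'}^0|=o_P(1)$ uniformly over pairs of cells at distance at most $\delta$;*

*(c) all but $o_P(n)$ cells have all their neighbors within distance $\delta$.*

*Proof. The population covariance.* Let $\Sigma$ be the covariance of $\log(1+Y_{i\cdot})$. It is block diagonal with respect to $J$ and $J^c$. We will use
$$\sqrt\mu\,\Big|\log\frac{1+y_j}{1+\mu}\Big|\le4(|x_j|+x_j^2),\tag{5}$$
which follows by treating $y_j\ge\mu/2$ and $y_j<\mu/2$ separately.

On $J$ we have $\Sigma=\sigma_J^2I$. The delta method and Eq. (5) give $\mu\sigma_J^2\to F$. On $J^c$, $\Sigma$ is $\sigma_c^2I$ plus a matrix that is constant on each of the four blocks. Here $\sigma_c^2$ is the expected conditional variance given $W^0$, which is the same on $J_+$ and $J_-$ by symmetry. Since $\log^2(1+y)\le y$, we have $\sigma_c^2\le\nu=1/\mu$. Thus $\sigma_J^2>\sigma_c^2$ for large $\mu$.

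Let $\chi(W^0)$ be half the difference between the conditional means of $\log(1+Y_{ij})$ on $J_+$ and on $J_-$. The function $\chi$ is odd, continuous and strictly increasing. By symmetry, $v=(\mathbf 1_{J_+}-\mathbf 1_{J_-})/\sqrt{2p_0}$ is an eigenvector of $\Sigma$, with eigenvalue $\sigma_c^2+2p_0\mathbb E\chi^2\asymp p$.

*The sample spectrum.* Since $\log n=o(p)$, Bernstein's inequality shows that all row totals are at most $Cp$ with probability tending to one. On this event $\max_i\|Z_{i\cdot}\|^2=O(p)$. Let $E_i$ be the background part of $\log(1+Y_{i\cdot})$ minus its conditional mean. It has covariance $\sigma_c^2I$, and $\|E_i\|^2\le C'p$ on the same event.

The matrix Chernoff bound (Tropp, 2012) applies to independent positive semidefinite matrices of dimension at most $p$ and norm at most $b$, whose sum has mean of norm at most $M$. For $t\in(0,1]$, the sum has norm above $(1+t)M$ with probability at most $pe^{-t^2M/(3b)}$. Applied to $E_iE_i^\top\mathbf 1\{\|E_i\|^2\le C'p\}$, it gives
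$$\Big\|\frac1n\sum_iE_iE_i^\top\Big\|_{\rm op}\le\sigma_c^2+o_P(1).$$
This bounds the quadratic form of $\widehat\Sigma$ on vectors that vanish on $J$ and sum to zero on each of $J_\pm$. Those vectors form a subspace of codimension $K+2$. Allowing nonzero entries on $J$ leaves codimension two and keeps the form $O_P(1)$. Hence the eigenvalues of $\widehat\Sigma$ satisfy
$$\lambda_{K+3}(\widehat\Sigma)\le\sigma_c^2+o_P(1),\qquad\lambda_3(\widehat\Sigma)=O_P(1),\qquad\lambda_1(\widehat\Sigma)=O_P(p).$$

Each entry of $\widehat\Sigma-\Sigma$ has mean square $O(1/n)$. So $\|(\widehat\Sigma-\Sigma)e_j\|=O_P(\sqrt{p/n})$ and $\|(\widehat\Sigma-\Sigma)v\|=O_P(p/\sqrt n)$. For any vector $e$ and any $t>\lambda_{K+3}(\widehat\Sigma)$,
$$\|(I-\Pi)e\|\le\frac{\|(\widehat\Sigma-tI)e\|}{t-\lambda_{K+3}(\widehat\Sigma)} .$$
Taking $t$ to be the population eigenvalue shows that $\|(I-\Pi)v\|=o_P(1)$, and that $\|(I-\Pi)e_j\|=o_P(1)$ for $j\in J$.

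*The three claims.* Part (a) follows from $\|Z(I-\Pi)e_j\|^2\le n\lambda_{K+3}(\widehat\Sigma)\|(I-\Pi)e_j\|^2$.

For (b), Bernstein's inequality and a union bound give $Z_{i\cdot}^\top v/\sqrt{2p_0}=\chi(W_i^0)+o_P(1)$ uniformly in $i$. The same holds with $\Pi v$ in place of $v$, because $\max_i\|Z_{i\cdot}\|=O_P(\sqrt p)$. Now use the uniform continuity of $\chi^{-1}$ on $\chi([-R,R])$.

For (c), fix $\epsilon>0$. By the eigenvalue bounds and Markov's inequality, all but $\epsilon n$ cells have principal-component coordinates in a box with two sides $O_P(\sqrt p)$ and all other sides $O_P(1)$. Cover this box by $O_P(p)$ cubes of diameter $\delta$. A cell in a cube holding more than $k_{\rm nn}$ cells has all its neighbors within $\delta$. The other cubes hold $O_P(p)=o_P(n)$ cells in total. ∎

**Lemma 4 (the benchmark is nearly attained).** $\frac1n\big[\sum_i\mathcal B_i-\mathcal L(\widehat\phi)\big]\le o_*(1)$.

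*Proof. Step 1 (the configuration).* Choose the gene-level parameters as follows.

- The first loading row is $\alpha^0$. Rows $2,\dots,K$ equal $\sqrt{(F-1)/\mu}\,U^\top$ on $J$ and vanish elsewhere. The remaining rows vanish.
- On $J$, $(m_{\beta_j},m_{\xi_j})=(\log\mu,2\log\mu)$. Off $J$, $(m_{\beta_j},m_{\xi_j})=(\log\nu,0)$.
- Every $\lambda_\ell$ equals $1$, and every gene-level standard deviation equals $(np)^{-2}$.

For cell $i$, put $\delta_\pm=[u_\pm]_R/\sqrt{p_0\nu}$ and $\tilde x_j=\big[\sqrt\mu\log\frac{1+Y_{ij}}{1+\mu}\big]_R$ for $j\in J$. Take
$$q_i=\mathcal N\Big(W_i^0+\frac{\delta_+-\delta_-}{2a},\,s^2\Big)\otimes\mathcal N\Big(\frac{\sqrt{F-1}}FU^\top\tilde x,\,\frac1FI_{K-1}\Big)\otimes\mathcal N(0,I_{L-K}).$$
Choose $\gamma_{i\cdot}$ so that the cell's intercept is $\mathbf 1^\top\tilde x/(K\sqrt\mu)$ on $J$ and $(\delta_++\delta_-)/2-\log\cosh(aW_i^0)$ off $J$.

For large $\mu$ and $n$, this configuration lies in every wide $\Phi$. If $\gamma$ is required to be centered, its column means can be moved into $\beta$ without changing the predictor.

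Let $\mathcal F_i$ be the expected log-likelihood of cell $i$, with $\alpha,\beta,\xi$ frozen at their means, minus $\mathrm{KL}(q_i\|\pi)$. The gene-level divergences are $O(p\log n)$, and unfreezing costs $o_P(1)$ by Lemma 1(i). The objective therefore equals $\sum_i\mathcal F_i$ minus the graph penalty, up to $o_P(n)$. Both $\mathcal F_i$ and $\mathcal B_i$ split into a background part, which includes the first score, and a marked part. We denote these by superscripts $c$ and $J$.

*Step 2 (the background part).* Let $\ell_i^0$ be the true background log-likelihood, and put
$$H_i=\ell_i^0+\tfrac12(u_+^2+u_-^2)-\tfrac12(W_i^0)^2+\log s .$$
In this step, $\mathrm{err}_i$ denotes a term bounded by $\epsilon(1+|u_+|^3+|u_-|^3)$, where $\epsilon=O(\nu+aR+1/R)+o(1)$ is deterministic and $o(1)$ refers to $n\to\infty$. The average of such terms over cells is $o_*(1)$.

On $J_\pm$ the predictor is $\log\nu_\pm$ plus a Gaussian shift with mean $\delta_\pm$ and variance $1/(2p_0\nu)$. Sum Lemma 1(ii) over $J_\pm$, using $\nu_\pm/\nu=1+O(aR)$ and $N_\pm/p_0=\nu_\pm+u_\pm\sqrt{\nu/p_0}$. The gain over the true log-likelihood is at least
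$$u_\pm[u_\pm]_R-\tfrac12[u_\pm]_R^2-\tfrac14-\mathrm{err}_i\ \ge\ \tfrac12u_\pm^2-\tfrac14-\mathrm{err}_i .$$
The divergence of the first score is $\frac12((W_i^0)^2-1)-\log s+o(1)$. Hence $\mathcal F_i^c\ge H_i-\mathrm{err}_i$.

In the benchmark, the argument of $g_1$ equals $(u_+-u_-)/\sqrt2$. Also, $(1+t)\log(1+t)-t\le(t^2+|t|^3)/2$ for $t\ge-1$, which gives
$$\log\frac{\varpi(N_c)}{\rho_c(N_c)}\le\tfrac14(u_++u_-)^2+\mathrm{err}_i .$$
Adding the terms yields $\mathcal B_i^c\le H_i+\mathrm{err}_i$.

*Step 3 (the marked part).* Put $G(z)=\log g_{FI}(z)-\frac12\log2\pi$. Apply Lemma 1(iii) to each marked gene and to their total, and use $\varpi(N)\sim(2\pi K\mu)^{-1/2}$. As $\mu\to\infty$, uniformly for bounded $x$,
$$\mathcal B_i^J+\tfrac K2\log\mu\to G(z).$$
For all $x$, the left side is at most $C(1+\|x\|^2)$, by Lemma 1(iv) and $\varpi(N)\le\max(N,1)^{-1/2}$.

On $J$ the predictor is $\log\mu+f/\sqrt\mu$, where $f=\frac1K\mathbf 1\mathbf 1^\top\tilde x+\sqrt{F-1}\,Uw_{2:K}$. Let $\mathrm{KL}_J$ be the divergence of scores $2,\dots,K$. Lemma 1(ii) gives
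$$\mathcal F_i^J+\tfrac K2\log\mu\ge\sum_{j\in J}\Big\{\log\big(\sqrt\mu\,\mathrm{NB}(y_j\mid\mu,\mu^2)\big)+\mathbb E\Big[\frac{x_jf_j}{1+1/\mu}-\frac{1+y_j/\mu^2}2f_j^2e^{|f_j|/\sqrt\mu}\Big]\Big\}-\mathrm{KL}_J .$$
Each $f_j$ has variance at most one, and its mean has magnitude at most $\|\tilde x\|\le\sqrt KR=o(\sqrt\mu)$. By Eq. (5) and Lemma 1(iv), the right side is at least $-C(1+\|x\|^5)$, uniformly in large $\mu$.

For bounded $x$ we have $\tilde x-x\to0$, and the right side converges uniformly to
$$-\frac K2\log2\pi-\frac{\|z\|^2}{2F^2}-\frac{(K-1)(F-1)}{2F}-\frac12\Big[\frac{(F-1)\|z\|^2}{F^2}+(K-1)\Big(\frac1F-1+\log F\Big)\Big]=G(z).$$
The moments of $x$ are uniformly bounded, so $\mathbb E(\mathcal B_i^J-\mathcal F_i^J)_+\to0$ as $\mu\to\infty$. For fixed $\mu$ these variables are i.i.d. with a law free of $n$. Their average is therefore $o_*(1)$.

*Step 4 (the graph penalty).* If $\lambda_g=0$, the proof is complete. Otherwise, in the means of scores $2,\dots,K$ only, replace $\log(1+Y_{ij})$ by $\log(1+Y_{ij})-Z_{i\cdot}^\top(I-\Pi)e_j$.

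By Lemma 3(a), this moves $m_W$ by $o_P(\sqrt n)$ in Frobenius norm. The gradient of $\mathcal F_i$ in these means is $O(1+N)$ by Lemma 1(i). By Cauchy–Schwarz, $\sum_i\mathcal F_i$ changes by $o_P(n)$.

The modified means are Lipschitz functions of $\Pi Z_{i\cdot}$, with a constant free of $n$. The first mean is $W_i^0+o(1)$ uniformly, and all means are bounded. Lemma 3(b) and (c) now give $\|(I-A)m_W\|_F^2\le C\delta^2n+o_P(n)$ for every $\delta>0$. The penalty is thus $o_P(n)$, and maximality of $\widehat\phi$ finishes the proof. ∎

### A.5 Overdispersion and selection

Lemmas 2 and 4 combine to give
$$\langle T\rangle\le\tau+o_*(1)\qquad\text{for every test of level }\tau.\tag{6}$$
For a gene-level parameter $\vartheta$, define
$$b=\sqrt\mu\,U^\top m_{\beta_J},\qquad B=\sqrt\mu\,U^\top m_{\alpha_{\cdot J}}^\top,\qquad r=z-b-Bw,$$
$$\Psi=\mathrm{diag}(1+\mu e^{-\xi_j})_{j\in J},\qquad\kappa=\tfrac1K\operatorname{tr}\Psi^{-1}\le1 .$$

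**Lemma 5 (the fitted scores and residuals).**

*(a) If $h$ is bounded and continuous, or a polynomial of degree at most two, then $\langle h(w)\rangle=\mathbb E_\pi h+o_*(1)$.*

*(b) $\langle1-\kappa\rangle=o_*(1)$.*

*(c) If $h$ is bounded and Lipschitz, then $\langle h(r,w)\rangle=\mathbb E_{\mathcal N(0,I_{K-1+L})}h+o_*(1)$.*

*Proof.* (a) For small $|t|$, Proposition 1 shows that $T=t(h(w)-\mathbb E_\pi h)$ is a test of level $\log\mathbb E_\pi e^T=O(t^2)$. Apply Eq. (6), divide by $|t|$, and let $t\to0$ from both sides.

(b) and (c). In the orthonormal coordinates $(U,\mathbf 1/\sqrt K)$, the last coordinate of $\mathcal N(0,\Psi)$ has conditional variance $1/\kappa$ given the others. Therefore
$$\sup_\gamma g_\Psi(e-\gamma\mathbf 1)=\sqrt{\kappa/2\pi}\;g_{U^\top\Psi U}(U^\top e).$$
Fix $M>0$. By Lemma 1(iii) and $\varpi(N)\sim(2\pi K\mu)^{-1/2}$, as $\mu\to\infty$,
$$\frac{\Lambda_J}{\varpi(N)}=\sqrt K\,\mu^{-(K-1)/2}\Big[\sqrt\kappa\;g_{U^\top\Psi U}(r)+o(1)\Big],\tag{7}$$
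uniformly over $\|x\|\le M$ and all $\vartheta,w,\xi$.

Assume $|h|\le1$ and $|t|\le1$. Put $\bar h(w,\xi)=\int h(r',w)\,g_{U^\top\Psi U}(r')\,dr'$, and define
$$T=\begin{cases}\frac12(1-\kappa)+t\big(h(r,w)-\bar h\big),&\|x\|\le M,\\-M,&\|x\|>M.\end{cases}$$
We bound $\sum_{|y_J|=N}\Lambda_Je^T/\varpi(N)$ for fixed $\vartheta,w,\xi$. By Proposition 1, the terms with $\|x\|>M$ contribute at most $e^{-M}$.

In the remaining terms, $r$ runs over a subset of diameter at most $2M$ of a translated lattice with covolume $\sqrt K\mu^{-(K-1)/2}$. By Eq. (7), these terms form a Riemann sum. Its integrand is nonnegative, and it is uniformly Lipschitz because $U^\top\Psi U\succeq I$. The sum is therefore at most
$$\sqrt\kappa\,e^{(1-\kappa)/2}\int e^{t(h-\bar h)}g_{U^\top\Psi U}+o(1)\le e^{t^2/2}+o(1),$$
by $\kappa e^{1-\kappa}\le1$ and Hoeffding's lemma. So $T$ has level $\log(e^{t^2/2}+e^{-M})+o(1)$.

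The fraction of cells with $\|x\|>M$ is at most $KF/M^2+o_P(1)$. Removing the truncation thus changes $\langle T\rangle$ by at most $(M+3)KF/M^2+o_P(1)$. Apply Eq. (6) and let $M\to\infty$ to obtain
$$\tfrac12\langle1-\kappa\rangle+t\langle h-\bar h\rangle\le t^2/2+o_*(1).$$
Taking $t=0$ proves (b). Taking $t$ small, of either sign, gives $\langle h-\bar h\rangle=o_*(1)$.

Since $\kappa\to1$ forces $\Psi\to I$, part (b) lets us replace $\bar h$ by $\int h(r',w)g_I(r')\,dr'$. Part (a), applied to this function of $w$, proves (c). ∎

*Proof of Theorems 1 and 2.*

*Step 1 (the true score).* Let $c=\widehat\alpha(\alpha^0)^\top/\|\alpha^0\|^2\in\mathbb R^L$, and recall that $\|\alpha^0\|^2=2p_0a^2$. Multiply the matrix in (R1) by $(\alpha^0)^\top/\|\alpha^0\|^2$ to get
$$\tfrac1n\|P_{\mathbf 1}^\perp(\widehat Wc-W^0)\|^2=O_P(\log n/p)=o_P(1).$$
Since $c_\ell^2\le\|\widehat\alpha_{\ell\cdot}\|^2/\|\alpha^0\|^2$, (R2) gives $\sum_\ell c_\ell^2S_\ell\le L/(c_\star\|\alpha^0\|^2)\to0$. Thus, for a suitable scalar $c_0$,
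$$\big\langle(W^0-c_0-c^\top w)^2\big\rangle=o_P(1).\tag{8}$$

*Step 2 (reduction to a deterministic sequence).* Suppose that one of the conclusions fails for some $\varepsilon$. Then there are arbitrarily large $\mu$, each with a wide $\Phi$ and a sequence $(n,p)$, for which the failure probability does not tend to zero.

Consider the following countable list of $o_*(1)$ statements:

- Eq. (8);
- Lemma 5, for monomials of degree at most two and a countable convergence-determining class of bounded Lipschitz functions;
- the convergence of $\langle h(W^0,z)\rangle$ to its value under $\mathcal N(0,\mathrm{diag}(1,FI))$, for the same kinds of functions, which follows from the law of large numbers and §A.1.

For each integer $t$, choose $\mu$, then $n$, then an outcome on which the conclusion fails while the first $t$ statements hold within $1/t$. Take $n$ large enough that rounding $\vartheta$ changes $B$ and $m_\xi$ by at most $1/t$.

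Along this deterministic sequence, under $\langle\cdot\rangle$, the pair $(r,w)$ converges weakly to a standard Gaussian. The vectors $w$ and $(W^0,z)$ each converge weakly together with their second moments, so their squared norms are uniformly integrable. We show that every conclusion holds eventually along a subsequence, which is a contradiction.

*Step 3 (Theorem 1).* The event $\xi_j\le m_{\xi_j}$ has probability at least $1/2$, so for each $j\in J$,
$$\langle1-\kappa\rangle\ge\frac1{2K}\Big(1-\frac1{1+\mu e^{-m_{\xi_j}}}\Big).$$
Hence $\mu e^{-m_{\xi_j}}\to0$.

Next, $b+Bw=z-r$ is tight and $w$ has a nondegenerate Gaussian limit. This forces $(b,B)$ to be bounded: otherwise, dividing by its norm would produce a nonzero affine map that vanishes $\pi$-almost everywhere. Pass to a subsequence on which $(b,B)$ converges, and use the same letters for the limit.

The limit law of $z=b+Bw+r$ is then both $\mathcal N(b,I+BB^\top)$ and $\mathcal N(0,FI)$. Together with uniform integrability, this gives
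$$b=0,\qquad BB^\top=(F-1)I_{K-1},\qquad\langle zw^\top\rangle\to B.\tag{9}$$
Both conclusions of Theorem 1 follow.

*Step 4 (Theorem 2).* By Eq. (8) and the convergence of second moments, $(c_0,c)$ is bounded. Along a further subsequence, $c_0\to0$, $c$ converges to a unit vector, and $\langle wW^0\rangle\to c$. Moreover, $Bc=\lim\langle zW^0\rangle=0$.

Put $\zeta=(W^0,z/\sqrt F)\in\mathbb R^K$. Then $\langle\zeta\zeta^\top\rangle\to I_K$, and by Eq. (9),
$$\frac1n\sum_i\widehat W_{i\cdot}\zeta_i^\top=\langle w\zeta^\top\rangle\to\Gamma:=\big[\,c,\ B^\top/\sqrt F\,\big],\qquad\Gamma^\top\Gamma=\mathrm{diag}\big(1,\,(1-1/F)I_{K-1}\big).$$
Each $\widehat q_i$ has diagonal covariance. With $S=\mathrm{diag}(S_\ell)$, which we may assume converges,
$$\tfrac1n\widehat W^\top\widehat W=\langle ww^\top\rangle-S\to I-S .$$
Since $\langle w\rangle\to0$, we also have $\widehat V_\ell\to1-S_\ell$.

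The Gram matrix of the vectors $(\widehat W_{i\cdot},\zeta_i)$ is positive semidefinite. Taking a Schur complement in the limit gives
$$I-S\succeq\Gamma\Gamma^\top .$$
The left side is diagonal, so its entries are its eigenvalues. Its largest entry is therefore at least $1$, and its next $K-1$ entries are at least $1-1/F$. The corresponding $K$ columns have $\liminf\widehat V_\ell/S_\ell\ge F-1$. This proves (a) and (b).

For (c), these $K$ columns are eventually selected. The denominator is therefore at least $1+(K-1)(1-1/F)-o(1)$. The numerator is at most
$$\sum_{\ell\le L}\frac{\mathrm{cov}^2(\widehat W_{\cdot\ell},W^0)}{\mathrm{var}(W^0)}\to\|c\|^2=1 .$$
This proves (c). ∎

### A.6 Scope

(i) *The estimator.* The theorems concern the global maximizer of Eq. (1), which is the object of RIPPLE's own guarantees. They do not describe the output of stop-gradient training.

(ii) *The design.* The marked set has fixed size and $V$ is deterministic. Designs with uniformly vanishing leverage, and covariates computed from the counts, are not covered.

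(iii) *One-sided bounds.* Theorem 2 bounds the number of selected columns and their SNR from below. It does not assert exact selection when $F\le2$, and it does not treat $K>L$.

(iv) *Constants.* The threshold $\mu_0$ is not explicit. The true factor is pervasive, but its per-gene effect is a small constant. We ran no experiments and make no claim that any factor reported on real data is a phantom.
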